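# Acceleration without Overshoot in Nonconvex Optimization: The Cost of Following Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum accelerates gradient methods but makes their trajectories overshoot. Derivative damping restores a path close to that of gradient descent, but strong damping also restores its cost. In this paper, we determine, up to logarithmic factors, how many gradient evaluations are needed to follow gradient descent itself. For every objective with Lipschitz gradient and Lipschitz Hessian that is bounded below, we reproduce $T$ gradient steps with $\widetilde O(T^{8/9})$ evaluations. The only error is a zero-mean disturbance whose total variance is a small constant independent of $T$. A matching lower bound for all randomized first-order algorithms shows that the exponent $8/9$ is exact. Every contraction estimate for gradient descent with a semiconcave Lyapunov function transfers to the faster method. Under the Regularity Condition, with an arbitrary closed set of minimizers, this reduces the cost from $O(\kappa\log(1/\varepsilon))$ to $\widetilde O(\kappa^{8/9}+\sqrt\kappa\log(1/\varepsilon))$, with overshoot that is arbitrarily small in probability.

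**Keywords:** Nonconvex optimization; Accelerated gradient methods; Overshoot; Regularity Condition; Oracle complexity.

## 1 Introduction

Much of the theory of nonconvex optimization is a theory of the gradient descent trajectory. One shows that this trajectory stays in a favorable region and approaches the minimizers, for example through the Regularity Condition (RC) of Candès et al. (2015). Momentum changes the trajectory, so these arguments must be redone. Using the control framework of Lessard et al. (2016), Xiong et al. (2020) and Ugrinovskii et al. (2022) found momentum parameters that preserve convergence under the RC. Jian et al. (2026) added a derivative term to suppress overshoot and derived convergence regions for the resulting PID-damped method. They also observed that heavy damping makes the method behave like gradient descent. This raises the question studied here: can one have the path of gradient descent without paying its cost?

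Existing results do not answer this question. Without higher-order smoothness, gradient descent is already optimal under a restricted secant inequality with an upper error bound (Guille-Escuret et al., 2022), and under the Polyak–Łojasiewicz condition (Yue et al., 2023). Acceleration returns under additional convexity-like assumptions (Hinder et al., 2020; Gupta and Wojtowytsch, 2024; Hermant, 2026). Stabilized integrators of the gradient flow accelerate on strongly convex quadratics and certain perturbations of them (Eftekhari et al., 2021). The closest general results assume a Lipschitz Hessian. They match the gradient-norm guarantee of $T$ gradient steps with about $T^{7/8}$ evaluations (Carmon et al., 2017; Li and Lin, 2023), which is optimal (Zhou, 2026; Zhang et al., 2026). However, they do not follow gradient descent and do not inherit its other guarantees.

The difficulty is that long steps make systematic errors, which accumulate along the trajectory. We remove this bias exactly and pay for the remaining variance with the decrease of the objective. Our contributions are as follows.

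1) We reproduce $T$ steps of gradient descent, up to a small martingale disturbance, with $\widetilde O(T^{8/9})$ gradient evaluations. No convexity or growth condition is required.

2) We prove that every randomized first-order algorithm needs $\Omega(T^{8/9})$ evaluations for this task. The bounds also match in the smoothness constants and the initial gap.

3) We deduce global acceleration, with a bound on overshoot, under the RC for any closed set of minimizers.

The algorithm combines known tools: Chebyshev approximation of powers (Sachdeva and Vishnoi, 2014), exponential integrators (Hochbruck and Ostermann, 2010), randomized debiasing (Rhee and Glynn, 2015), and the detection and escape of saddles (Allen-Zhu and Li, 2018; Jin et al., 2021). The lower bound uses a rotation argument in the spirit of Chewi et al. (2023) and Zhang et al. (2026).

Section 2 formulates the problem. Section 3 builds the components of the algorithm, and Section 4 gives the matching bounds. Section 5 treats the RC, and Section 6 concludes. All proofs are in Appendix A.

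## 2 Problem Formulation and Dynamical System Modeling

Let $f:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, with

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad f(x_0)-\inf f\le\Delta. \tag{1}$$

A *call* returns $f$ and $\nabla f$ at one point. We count calls in exact arithmetic, and our algorithm uses only the gradients. Define

$$G(x)=x-\frac1L\nabla f(x),\qquad \Gamma=\frac{M^2\Delta}{L^3}.$$

The letters $c$ and $C$ denote positive universal constants, and $\operatorname{Var}z=\mathbb E\|z-\mathbb Ez\|^2$.

**Definition 1 (Regularity Condition).** Suppose the set $\mathcal X_*$ of global minimizers is nonempty. The function $f$ satisfies $RC(\mu,\lambda)$, where $\mu,\lambda>0$ and $\mu\lambda\le1$, if every $x$ has a nearest point $\pi(x)\in\mathcal X_*$ such that

$$\langle\nabla f(x),x-\pi(x)\rangle\ge\frac\mu2\|\nabla f(x)\|^2+\frac\lambda2\|x-\pi(x)\|^2 .$$

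The set $\mathcal X_*$ need not be convex, smooth or discrete. The RC is used only in Section 5.

### 2.1 Disturbed Gradient Dynamics

Gradient descent can be exponentially sensitive to perturbations on a nonconvex function. We therefore measure the accuracy of a simulation by the disturbance needed to explain its output.

**Definition 2 (Faithful Simulation).** Let $0<\theta\le1$. A random vector is a *$\theta$-faithful simulation of $T$ gradient steps* if it is the endpoint $y_T$ of a process

$$y_0=x_0+\xi_0,\qquad y_{k+1}=G(y_k)+\xi_{k+1}, \tag{2}$$

where $(\xi_k)$ is a martingale difference sequence for some filtration and

$$\sum_{k=0}^T\mathbb E\|\xi_k\|^2\le\frac{\theta\Delta}{L}. \tag{3}$$

**Remark 1.** The algorithm need not compute the intermediate points of (2). A single gradient step can have squared length $2\Delta/L$. Thus (3) allows less variance over the whole run than the square of one worst-case step, whatever the value of $T$. We also allow a random $x_0$, reading the gap in (1) in expectation.

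### 2.2 Transfer of Lyapunov Certificates

**Lemma 1 (Transfer Principle).** *Let $y_T$ be $\theta$-faithful.*

*(a) Suppose that $h\ge0$, that $h-\|\cdot\|^2$ is concave, and that $h(G(x))\le\rho h(x)$ for all $x$, where $0\le\rho\le1$. Then*
$$\mathbb Eh(y_T)\le\rho^T\,\mathbb Eh(x_0)+\theta\Delta/L .$$

*(b) If $f$ is convex, then $\mathbb E\|y_T-G^T(x_0)\|^2\le\theta\Delta/L$.*

The concavity assumption holds for the squared distance to any closed set and for $2(f-\inf f)/L$. After scaling, it holds for every Lyapunov function with a Lipschitz gradient. The algorithm does not need to know $h$.

## 3 Momentum-Based Simulation of Gradient Descent

Replacing $f$ by $(M^2/L^3)f(Lx/M)$, we assume in this section and in the corresponding proofs that $L=M=1$ and $\Delta=\Gamma$. If $\tau$ gradient steps decrease $f$ by $W$ and have total length $P$, the descent inequality and Cauchy–Schwarz give

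$$P^2\le2\tau W. \tag{4}$$

### 3.1 Acceleration of the Linearized Dynamics

Fix $x$, and put $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $A=I-H\succeq0$. Our basic operation is a unit-momentum recursion driven by a gradient difference:

$$u_{j+1}=u_j+(u_j-u_{j-1})-2Hu_j,\qquad Hu\approx\frac{\nabla f(x+\epsilon u)-\nabla f(x)}{\epsilon}. \tag{5}$$

With $u_1=Au_0$, it generates $u_j=\mathsf T_j(A)u_0$, where $\mathsf T_j$ is the Chebyshev polynomial.

**Lemma 2 (Linear Dynamics).** *Let $\eta\ge1$ be an integer, $H\succeq-I/\eta$ and $0<\delta<1$. Each of the following takes $O(\sqrt{\eta\log(2/\delta)})$ calls:*

*(a) given $u$, computing all the vectors $A^ku$, $k\le\eta$, each within $\delta\|u\|$;*

*(b) given $u_0,\dots,u_\eta$, computing $\sum_kA^ku_k$ within $\delta\sum_k\|u_k\|$.*

### 3.2 Unbiased Correction of the Nonlinear Feedback

Let $b(s)=\nabla f(x+s)-g-Hs$. The displacements $s_k=G^k(x)-x$ obey the feedback system

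$$s_{k+1}=As_k-g-b(s_k).$$

For a forcing sequence $\phi$, write

$$\mathcal S(\phi)_k=-\sum_{i<k}A^{k-1-i}(g+\phi_i).$$

Then $s=\mathcal S(b(s))$, and $\bar s=\mathcal S(0)$ is the linearized trajectory. Put $[k]_t=t\lfloor k/t\rfloor$ and

$$\varrho_\tau=c_0\,\theta^{1/4}\tau^{-5/4},$$

where $c_0$ is a small universal constant.

Let $\eta$ be a power of two. A **fast block with cap $\eta$** consists of the following steps. Each uses Lemma 2 with $\delta=c_0\theta\eta^{-4}$.

1. Let $\tau\le\eta$ be the largest power of two for which the computed $\bar s_\tau$ has norm at most $\varrho_\tau/4$. If there is none, let $\tau=1$.

2. Let $\hat b$ be $b$ composed with the projection onto the ball of radius $\varrho_\tau$ about $0$. Let $n$ be the least power of two with $n\ge(\tau/\theta)^{1/4}$. For each power of two $m<\tau$, put $t=\tau/m$ and $t'=\max\{1,t/n\}$. Define a predictor and a corrector by
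$$p=\mathcal S\big((\hat b(p_{[k]_t}))_k\big),\qquad Z_m=\operatorname{proj}\ \mathcal S\big((\hat b(p_{[k]_{t'}}))_k\big)_\tau. \tag{6}$$
Here $\operatorname{proj}$ projects onto the ball of radius $6\tau\|g\|$ about $0$. Define $Z_\tau=s_\tau$, obtained by plain gradient descent.

3. Draw independent Bernoulli variables $I_m$ with means $m^{-3/2}$. Computing only the terms that are needed, return
$$z=x+Z_1+\sum_{m=2,4,\dots,\tau}m^{3/2}I_m\,(Z_m-Z_{m/2}). \tag{7}$$

The predictor equation is explicit, since $p_k$ depends only on earlier terms.

**Lemma 3 (Fast Block).** *Let $W=f(x)-f(G^\tau(x))$. A fast block uses $O(\theta^{-1/4}\sqrt{\eta\log(2\eta/\theta)})$ expected calls, and it always satisfies*
$$\mathbb Ez=G^\tau(x),\qquad \operatorname{Var}z\le C\eta^{9/2}W.$$
*If $H\succeq-I/\eta$, then $\operatorname{Var}z\le\theta W/4$, and either $\tau=\eta$ or $W\ge c\sqrt\theta\,\eta^{-7/2}$.*

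### 3.3 Treatment of Negative Curvature

For $0<\delta_0<1$, put

$$D_0=\lceil C\sqrt\eta\log(2d/\delta_0)\rceil,\qquad \nu=\frac1{2D_0^2},\qquad J=\Big\lceil\frac C\nu\log\frac{2d}{\theta\nu}\Big\rceil,\qquad \sigma^2=\frac{\theta}{2048J^3}.$$

The **curvature test** draws a uniform unit vector $\zeta$ and computes $\mathsf T_{D_0}(A)\zeta$ within $1/4$ by (5). It raises an alarm if the result has norm greater than $2$.

An **escape block** draws a fresh uniform unit vector $\zeta'$ and takes $J$ plain gradient steps from $x+\sigma\zeta'$.

**Lemma 4 (Negative Curvature).** *If $\lambda_{\min}(H)<-1/\eta$, the alarm is raised with probability at least $1-\delta_0$. An alarm implies $\lambda_{\min}(H)<-\nu$. In that case, the gradient steps of an escape block decrease $f$ by at least $1/(512J^3)=4\sigma^2/\theta$ in expectation.*

## 4 Explicit Complexity Bounds

### 4.1 The Upper Bound

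If $\Gamma\ge T$, we run gradient descent. Otherwise, let $\eta$ be the largest power of two not exceeding $\min\{T,(T/\Gamma)^{2/9}\}$, and let $\delta_0=c\theta T^{-6}$. While $T'>0$ steps remain to be simulated, run the curvature test at the current point and proceed as follows.

- If there is no alarm, run a fast block whose cap is the largest power of two not exceeding $\min\{\eta,T'\}$.
- If there is an alarm and $T'\ge J$, run an escape block.
- If there is an alarm and $T'<J$, finish with plain gradient descent.

**Theorem 1.** *For every $f$ satisfying (1), every $T\ge1$ and every $\theta\in(0,1]$, this algorithm returns a $\theta$-faithful simulation of $T$ gradient steps. Its expected number of calls is at most*

$$\frac C\theta\,\log^{12}\!\Big(\frac{2dT}{\theta}\Big)\Big(\sqrt T+\Gamma^{1/9}\,T^{8/9}\Big).$$

### 4.2 The Matching Lower Bound

The obstruction is that the stiff components of many vectors cannot be filtered out for the price of one.

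**Lemma 5 (Simultaneous Filtering).** *Fix $c_1\in(0,1]$, and put $\epsilon_1=(c_1^2/(32e))^2$. Let $K\ge2$, $\tau\ge4K$ and $1\le m\le T$. There is a Euclidean space $\mathcal H$ of dimension $O(T^3/c_1^2)$, together with*

- *a symmetric operator $B$ with spectrum in $\{1/\tau\}\cup[K/\tau,1/2]$,*
- *orthonormal eigenvectors $e_1,\dots,e_m$ for the eigenvalue $1/\tau$, and*
- *unit vectors $b_1,\dots,b_m$ with $\langle b_i,e_j\rangle=\delta_{ij}/\sqrt2$,*

*such that the following holds. Let $\Pi$ be the spectral projection of $B$ for $[K/\tau,1/2]$, and let $U$ be a uniformly random orthogonal map. Suppose an algorithm is given the vectors $U^\top b_j$ and makes at most $N\le T$ products with $U^\top BU$. If, with probability at least $1/2$, it outputs vectors $U^\top q_j$ satisfying*

$$\|q_j\|\le1,\qquad \sum_j\langle q_j,e_j\rangle\ge c_1m,\qquad \sum_j\|\Pi q_j\|^2\le\epsilon_1m, \tag{8}$$

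*then $N\ge c_1^2m\sqrt{\tau/K}/128$.*

We embed this task in an objective with one coordinate that acts as a clock. During its $j$th time window, gradient descent pushes a shared variable along $b_j$, damps the stiff part of the response, and copies the result into a register. The disturbance (3) is too small to spoil more than a small fraction of the registers.

**Theorem 2.** *There is a universal $c>0$ with the following property. Suppose $1/T\le\Gamma\le cT$. In some dimension $d=O(T^4)$, every randomized algorithm that returns a $1$-faithful simulation of $T$ gradient steps for all $f$ satisfying (1) makes at least*

$$c\,\Gamma^{1/9}\,T^{8/9}$$

*expected calls on some such $f$.*

**Remark 2.** For fixed $\theta$, Theorems 1 and 2 agree up to logarithms throughout the range of Theorem 2.

(i) Following gradient descent is strictly harder than matching its gradient-norm guarantee. The respective exponents are $8/9$ and $7/8$.

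(ii) Taking $\Gamma=cT$ gives a lower bound of order $T$. Without control of the Hessian's variation, no saving beyond a constant factor is possible.

(iii) The exponent has a short explanation. For $\Gamma=1$, a typical gradient has size $T^{-1/2}$, so a block of $\tau$ steps moves a distance $r=\tau T^{-1/2}$. The first-order effect of the nonlinear feedback is cheap to compute by Lemma 2(b). The second-order effect has size $\tau^2r^3$ and becomes the disturbance. The budget $(T/\tau)(\tau^2r^3)^2\approx1$ gives $\tau\approx T^{2/9}$, and the cost is $T/\sqrt\tau$.

## 5 Acceleration under the Regularity Condition

Let $f$ satisfy the two smoothness bounds in (1) and $RC(\mu,\lambda)$. Enlarge $L$ if necessary so that $L\ge1/\mu$, and put $\kappa=L/\lambda$.

**Theorem 3.** *Let $\operatorname{dist}(x_0,\mathcal X_*)\le R$, $0<\varepsilon\le1/2$ and $0<\theta\le1/3$. Apply Theorem 1 in $\lceil\log_2(1/\varepsilon)\rceil$ consecutive stages, using $T=\lceil3\kappa\rceil$ and $\Delta_i=4^{-i}LR^2/2$ in stage $i=0,1,\dots$. The output $z$ satisfies*
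$$\mathbb E\operatorname{dist}(z,\mathcal X_*)^2\le\varepsilon^2R^2,$$
*and the expected number of calls is at most*

$$\frac C\theta\log^{12}\!\Big(\frac{8d\kappa}\theta\Big)\left[\Big(\frac{MR}L\Big)^{2/9}\kappa^{8/9}+\sqrt\kappa\,\log\frac1\varepsilon\right].$$

*Moreover, for every $0<\vartheta\le1$, the whole simulated path satisfies*

$$\mathbb P\Big(\max_k\operatorname{dist}(y_k,\mathcal X_*)>(1+\vartheta)R\Big)\le\frac{3\sqrt\theta}{\vartheta}.$$

**Remark 3.** Gradient descent needs order $\kappa\log(1/\varepsilon)$ steps on this class, already for quadratics. The overshoot bound is independent of $\kappa$ and of the geometry of $\mathcal X_*$. Theorem 2 concerns simulation, so we do not claim that $\kappa^{8/9}$ is optimal for minimization under the RC.

## 6 Conclusion

The path of gradient descent can be followed at a polynomially smaller oracle cost whenever the gradient and Hessian are Lipschitz and the initial gap is bounded. The optimal exponent is $8/9$. Semiconcave Lyapunov certificates carry over to the faster method, which gives acceleration with controlled overshoot under the RC.

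Three questions remain. First, we have not optimized the logarithmic factors or studied memory use and finite precision. Second, the optimal exponent for minimization under the RC with general minimizer sets may be smaller. Third, it would be useful to know how much of the saving survives when gradients are noisy.

## References

Allen-Zhu, Z., Li, Y., 2018. Neon2: Finding local minima via first-order oracles. NeurIPS.

Candès, E.J., Li, X., Soltanolkotabi, M., 2015. Phase retrieval via Wirtinger flow: Theory and algorithms. IEEE Trans. Inf. Theory 61.

Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A., 2017. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S., 2023. Query lower bounds for log-concave sampling. FOCS.

Eftekhari, A., Vandereycken, B., Vilmart, G., Zygalakis, K.C., 2021. Explicit stabilised gradient descent for faster strongly convex optimisation. BIT 61.

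Guille-Escuret, C., Goujaud, B., Ibrahim, A., Mitliagkas, I., 2022. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342.

Gupta, K., Wojtowytsch, S., 2024. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395.

Hermant, J., 2026. Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.

Hinder, O., Sidford, A., Sohoni, N., 2020. Near-optimal methods for minimizing star-convex functions and beyond. COLT.

Hochbruck, M., Ostermann, A., 2010. Exponential integrators. Acta Numerica 19.

Jian, A., Li, X., Sun, W., Yu, G., 2026. Explicit convergence regions of PID-damped accelerated gradient methods in nonconvex optimization. arXiv:2606.07340.

Jin, C., Netrapalli, P., Ge, R., Kakade, S.M., Jordan, M.I., 2021. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. J. ACM 68.

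Lessard, L., Recht, B., Packard, A., 2016. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26.

Li, H., Lin, Z., 2023. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR 24.

Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press.

Rhee, C.-H., Glynn, P.W., 2015. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63.

Sachdeva, S., Vishnoi, N.K., 2014. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci. 9.

Ugrinovskii, V., Petersen, I.R., Shames, I., 2022. Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914.

Xiong, H., Chi, Y., Hu, B., Zhang, W., 2020. Analytical convergence regions of accelerated gradient descent in nonconvex optimization under Regularity Condition. Automatica 113.

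Yue, P., Fang, C., Lin, Z., 2023. On the lower bound of minimizing Polyak-Łojasiewicz functions. COLT.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z., 2026. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

Zhou, D., 2026. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

## A Proof Details

### A.1 Proof of Lemma 1

If $\mathbb E\xi=0$, Jensen's inequality for $h-\|\cdot\|^2$ gives

$$\mathbb Eh(a+\xi)\le h(a)+\mathbb E\|\xi\|^2. \tag{9}$$

Applying (9) conditionally at each step of (2) proves (a).

For convex $f$, the map $G$ is nonexpansive. Hence $\mathbb E\|y_k-G^k(x_0)\|^2$ increases by at most $\mathbb E\|\xi_k\|^2$ at step $k$, which proves (b). ∎

### A.2 Proof of Lemma 2

Let $S_k$ be a simple random walk. The Chebyshev recurrence gives $a^k=\mathbb E\,\mathsf T_{|S_k|}(a)$. On $[0,1+1/\eta]$ we have $|\mathsf T_j(a)|\le e^{j\sqrt{2/\eta}}$. For $k\le\eta$, Cauchy–Schwarz and Hoeffding's bounds show that deleting the terms with $|S_k|>D$ changes the value by at most

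$$\big(\mathbb Ee^{2|S_k|\sqrt{2/\eta}}\big)^{1/2}\,\mathbb P(|S_k|>D)^{1/2}\le2e^2e^{-D^2/(4\eta)}.$$

This is at most $\delta/2$ for some $D=O(\sqrt{\eta\log(2/\delta)})$.

For (a), compute $\mathsf T_j(A)u$ for $j\le D$ by (5) and take linear combinations.

For (b), put $w_j=\sum_k\mathbb P(|S_k|=j)u_k$. Run Clenshaw's recursion $v_j=2Av_{j+1}-v_{j+2}+w_j$ backward from $v_{D+1}=v_{D+2}=0$. Then

$$\sum_{j\le D}\mathsf T_j(A)w_j=w_0+Av_1-v_2.$$

The quotient in (5) has error at most $\epsilon\|u\|^2/2$, so one call gives $Hu$ within any prescribed $\delta'\|u\|$. Since $\|A\|\le2$, each recursion step amplifies errors by at most a constant. Thus $\delta'=\delta C^{-D}$ suffices. ∎

### A.3 Proof of Lemma 3

Let $P$ be the length of the path $s_0,\dots,s_\tau$. Then $\|g\|\le P$ and $\|s_k\|\le P$.

*Mean, cost and general variance bound.* The expectation of (7) telescopes to $x+Z_\tau=G^\tau(x)$. Independence gives

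$$\operatorname{Var}z\le\sum_m m^{3/2}\|Z_m-Z_{m/2}\|^2. \tag{10}$$

Since $\|Z_m\|\le6\tau P$ for every $m$, (4) yields $\operatorname{Var}z\le C\tau^{9/2}W$.

The predictor has constant forcing on each of its $m$ subintervals, where

$$p_{at+i}=A^ip_{at}-\sum_{j<i}A^j\big(g+\hat b(p_{at})\big),\qquad 0\le i\le t. \tag{11}$$

Each subinterval therefore needs two applications of Lemma 2(a). The corrector needs at most $mn$ values of $\hat b$, each costing two calls, and one application of Lemma 2(b). Thus $Z_m$ costs $O(m(D+n))$ calls, with $D$ as in A.2, and this also holds for $m=\tau$. Since $\sum_m m\cdot m^{-3/2}$ converges over powers of two, the expected cost is $O(D+n)$.

*Localization.* Now assume $H\succeq-I/\eta$. Then $\|A^k\|<3$ for $k\le\eta$, so

$$\|\mathcal S(\phi)_k-\mathcal S(\phi')_k\|\le3\sum_{i<k}\|\phi_i-\phi_i'\|. \tag{12}$$

Because $A\succeq0$, the norm $\|\bar s_k\|$ is nondecreasing in $k$ and is at least $\|g\|$ for $k\ge1$. The computed $\bar s_k$ therefore has relative error at most $\delta\eta\le1/2$.

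Suppose $\tau\ge2$, and write $\varrho=\varrho_\tau$. Then $\|\bar s_k\|\le\varrho/2$ for $k\le\tau$, and $\tau\varrho\le c_0\le1/6$. Since $\|b(s)\|\le\|s\|^2/2$, induction using (12) gives $\|s_k\|\le\varrho$ for $k\le\tau$. It follows that $\|s_k-\bar s_k\|\le\frac12\max_{i\le\tau}\|s_i\|$, and hence

$$\|s_\tau\|\le2\|\bar s_\tau\|\le6\tau\|g\|,\qquad \|\bar s_\tau\|\le2P. \tag{13}$$

These inequalities also hold for $\tau=1$.

*Progress.* If $\tau<\eta$, the length $2\tau$ was rejected in Step 1. Therefore

$$\varrho_{2\tau}/6\le\|\bar s_{2\tau}\|=\|(I+A^\tau)\bar s_\tau\|\le8P.$$

By (4), $W\ge c\varrho_\tau^2/\tau\ge c\sqrt\theta\,\eta^{-7/2}$.

*Small variance.* The variance is zero for $\tau=1$, so let $\tau\ge2$. The map $\hat b$ is $\varrho$-Lipschitz and agrees with $b$ at every $s_k$. Also,

$$\sum_{k<\tau}\|s_k-s_{[k]_t}\|\le(t-1)P.$$

First suppose (6) is evaluated exactly, and put $E=\max_{k\le\tau}\|p_k-s_k\|$. By (12), $E\le3\varrho(\tau E+tP)$, so $E\le6\varrho tP$. By (13), the projection in (6) does not increase the error. Since $t'-1\le t/n$,

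$$\|Z_m-s_\tau\|\le3\varrho\Big(\tau E+\frac{tP}n\Big)\le\Big(18\varrho^2\tau^2+\frac{3\varrho\tau}n\Big)\frac Pm\le Cc_0\sqrt{\frac\theta\tau}\,\frac Pm. \tag{14}$$

Now let $p$ and $E$ refer to the computed predictor. The approximations of Lemma 2 and the finite differences in $\hat b$ add at most $C\delta\tau(P+E)$ to each use of (11) and to the corrector. There are at most $\tau$ such errors, each propagated by a power of $A$ of norm below $3$. They add at most $C\delta\tau^2(P+E)$ to the preceding estimates. Since $\delta\le c_0\theta\tau^{-4}$ and $m\le\tau$, the final bound in (14) persists with a larger $C$.

By (4), we conclude that $\|Z_m-s_\tau\|\le Cc_0\sqrt{\theta W}/m$. Then (10) gives $\operatorname{Var}z\le Cc_0^2\theta W$, which is at most $\theta W/4$ for small $c_0$. ∎

### A.4 Proof of Lemma 4

Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$. A uniform unit vector satisfies $\mathbb P(|\langle\zeta,v\rangle|<a/\sqrt d)\le a$ for $0<a<1$. Moreover,

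$$\mathsf T_{D_0}(1+1/\eta)\ge\tfrac12\big(1+\sqrt{2/\eta}\big)^{D_0}\ge3\sqrt d/\delta_0 .$$

This proves the first claim. If $\lambda_{\min}(H)\ge-\nu$, then $\|\mathsf T_{D_0}(A)\|\le\cosh1<7/4$, which proves the second.

For the third, we use the coupling argument of Jin et al. (2021). Reflect $\zeta'$ in the hyperplane $v^\perp$, and let $w_k$ be the difference of the two resulting trajectories. Then $w_0$ is parallel to $v$, and $\|w_0\|\ge\sigma/\sqrt d$ with probability at least $1/2$.

On that event, suppose both trajectories stay within $\rho=1/(4J)$ of $x$ through step $J$. Then $w_{k+1}=(A+R_k)w_k$ with $\|R_k\|\le\rho$. Put $a=\|A\|=1-\lambda_{\min}(H)>1+\nu$. Induction gives

$$\|w_k-a^kw_0\|\le\rho\sum_{i<k}a^{k-1-i}\|w_i\|\le\tfrac12a^k\|w_0\|.$$

Thus $\|w_J\|\ge(1+\nu)^J\sigma/(2\sqrt d)>2\rho$ by the choice of $J$, a contradiction.

The two trajectories have the same law, so each leaves the ball with probability at least $1/4$. A trajectory that leaves has length at least $\rho-\sigma\ge\rho/2$. By (4), it decreases $f$ by at least $1/(128J^3)$. ∎

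### A.5 Proof of Theorem 1

Fill the interior of each block with the exact gradient steps from its starting point. Reveal the Bernoulli variables of a fast block at its end. This gives a process of the form (2). Its disturbances are the errors $z-G^\tau(x)$ and the perturbations $\sigma\zeta'$, added together when they occur at the same time.

Let $V$ be the total variance, and let $\overline W$ be the expected total decrease of $f$ over the gradient steps. We may condition on $x_0$, since the estimates below are affine in the initial gap. All quantities are then bounded. By (9) with $h=2(f-\inf f)$, both $\overline W$ and the expected gap at any stopping time between blocks are at most $\Gamma+V/2$.

*Variance.* Call a block *missed* if $\lambda_{\min}(H)<-1/\eta$ and no alarm is raised. Each block is missed with conditional probability at most $\delta_0$. Its variance is then at most $CT^{9/2}$ times the current gap. There are at most $T$ blocks, so Lemmas 3 and 4 give

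$$V\le\frac\theta4\overline W+C\delta_0T^{11/2}\Big(\Gamma+\frac V2\Big)\le\frac\theta2\Big(\Gamma+\frac V2\Big).$$

Hence $V\le\theta\Gamma$, which is (3), and $\overline W\le2\Gamma$.

*Cost.* Put $\ell=\log(2dT/\theta)$. Then $D_0=O(\sqrt\eta\,\ell)$ and $J=O(\eta\ell^3)$. We count the blocks by type.

- At most $T/\eta+\log_2\eta+1$ fast blocks reach their cap.
- The expected number of missed blocks is at most $1$.
- By Lemma 3, the expected number of other fast blocks is $O(\Gamma\eta^{7/2}/\sqrt\theta)$.
- By Lemma 4, the expected number of escape blocks is $O(\Gamma J^3)$.

Finally, an alarm at $x$ implies $f(x)-\inf f\ge\nu^3/3$, as a step $\pm\nu v$ along the eigenvector shows. By Markov's inequality, the final plain run has probability $O(\Gamma\nu^{-3})=O(\Gamma J^3)$. It costs $O(J)$ calls, as does an escape block.

The expected cost is therefore $O\big(\theta^{-1}\ell^{12}(T/\sqrt\eta+\Gamma\eta^4)\big)$. Substituting the value of $\eta$ completes the proof. ∎

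### A.6 Proof of Lemma 5

*Construction.* Put $h_0=1/\tau$ and $\mathcal I=[K/\tau,1/2]$. Let $\omega$ be the harmonic measure of $\overline{\mathbb C}\setminus\mathcal I$ at $h_0$. The Green function of this domain with pole at infinity satisfies

$$\mathsf g(h_0)\le\operatorname{arccosh}(1+8K/\tau)\le4\sqrt{K/\tau}.$$

For a nonzero polynomial $p$, the function $\log|p|-(\deg p)\,\mathsf g$ is subharmonic and bounded above on the domain. The maximum principle (Ransford, 1995) gives

$$\log|p(h_0)|\le\int\log|p|\,d\omega+4\sqrt{K/\tau}\,\deg p. \tag{15}$$

Let $n=T+1$, and let $h_1,\dots,h_n\in\mathcal I$ be the Gauss quadrature nodes of $\omega$. Write the quadrature weights as $2\omega_1,\dots,2\omega_n$, and put $\omega_0=1/2$.

Let $\mathcal H$ be the space of matrices with rows $0,\dots,n$ in $\mathbb R^{D}$, where $D=\lceil64(n+1)(T+m)/c_1^2\rceil$. The operator $B$ multiplies row $i$ by $h_i$. Let $u_j$ denote the $j$th unit vector of $\mathbb R^D$. Row $i$ of $b_j$ is $\sqrt{\omega_i}\,u_j$. The matrix $e_j$ has $u_j$ in row $0$ and zeros elsewhere.

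*Removing the rotation.* Fix the algorithm's random seed, and reveal $U$ gradually. Let $\mathcal K$ be the subspace on which $U^\top$ has been revealed, initially $\operatorname{span}\{b_j\}$. Conditionally on the past, $U$ is uniform among the consistent orthogonal maps.

Write the next query as $x=U^\top v+x^\perp$, with $v\in\mathcal K$ and $x^\perp\perp U^\top\mathcal K$. If $x^\perp\ne0$, the direction of $Ux^\perp$ is uniform in $\mathcal K^\perp$. We generate it by projecting a fresh standard Gaussian element of $\mathcal H$ onto $\mathcal K^\perp$. We then add $Ux$ and $BUx$ to $\mathcal K$ and reveal the answer $U^\top BUx$. Treat the $m$ outputs as further queries that receive no answer.

Thus every rotated query or output lies in the span of the $b_j$, the vectors $BUx$ from earlier queries, and $T+m$ independent Gaussian matrices.

Let $S\subset\mathbb R^D$ be the span of all rows of these Gaussian matrices, and let $P_S$ be the projection onto $S$. Rotation invariance gives $\mathbb E\|P_Su_j\|^2\le c_1^2/64$. Hence $\sum_{j\le m}\|P_Su_j\|\le c_1m/2$ with probability at least $3/4$. Fix a seed and an outcome for which this and (8) both hold.

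*A matrix polynomial.* Apply $I-P_S$ to each row and keep its first $m$ coordinates. This contraction annihilates the Gaussian matrices and respects multiplication of row $i$ by $h_i$. The image of the $t$th vector $BUx$ therefore has rows $\sqrt{\omega_i}\,v_t(h_i)$, where

$$v_t(h)=h\Big(a_t+\sum_{s<t}F_{st}v_s(h)\Big)$$

for some $a_t\in\mathbb R^m$ and scalars $F_{st}$. The image of $q_j$ has rows $\sqrt{\omega_i}\,Q_j(h_i)$, where $Q_j$ is the $j$th column of an $m\times m$ matrix polynomial

$$Q(h)=Q^0+h\,[a_1\cdots a_N]\,(I-hF)^{-1}Q^1.$$

Here $F$ is strictly upper triangular of size $N$, and $Q^0,Q^1$ are constant. The entries of $Q$ have degree at most $N\le T$, so the quadrature is exact for $\|Q\|_F^2$. By (8),

$$\operatorname{tr}Q(h_0)\ge\frac{c_1m}2,\qquad \|Q(h_0)\|_F^2\le2m,\qquad \int\|Q\|_F^2\,d\omega\le2\epsilon_1m.$$

*A determinant of low degree.* Let $k$ be the number of singular values of $Q(h_0)$ that are at least $c_1/4$. The trace is at most the sum of the singular values, so $c_1m/2\le c_1m/4+\sqrt{2km}$. Thus $k\ge c_1^2m/32$.

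Let $P_1$ and $P_2$ hold the corresponding left and right singular vectors. Since $\det(I-hF)=1$,

$$p(h):=\det\big(P_1^\top Q(h)P_2\big)=\det\begin{bmatrix}I-hF&-Q^1P_2\\ hP_1^\top[a_1\cdots a_N]&P_1^\top Q^0P_2\end{bmatrix}.$$

Only $N$ columns depend on $h$, and they do so affinely. Hence $\deg p\le N$.

We have $\log|p(h_0)|\ge k\log(c_1/4)$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\int\log|p|\,d\omega\le\frac k2\log\frac{2\epsilon_1m}k\le k\Big(\log\frac{c_1}4-1\Big).$$

By (15), $4N\sqrt{K/\tau}\ge k\ge c_1^2m/32$. ∎

### A.7 Proof of Theorem 2

Normalize $L=M=1$ and $x_0=0$. Fix three smooth functions:

- a nonzero $w:\mathbb R\to[0,1]$ with compact support in $(0,1)$, whose integral we denote by $\bar w$;
- a cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$;
- a function $\varphi$ with $0\le\varphi'\le1$ that equals $s$ for $s\le1$ and is constant for $s\ge2$.

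We choose universal constants in the order $a,c_1,K,\Lambda,c$. Set

$$\gamma=\sqrt{\frac{\Gamma}{4T}},\qquad \tau=\lceil\Lambda\gamma^{-4/9}\rceil,\qquad r=\tau\gamma,\qquad m=\Big\lfloor\frac T{2\tau}\Big\rfloor,$$

and let $\bar x=a\tau r^2$ and $\bar y=a^2\tau^2r^3$.

Below, $o(1)$ denotes a quantity that tends to zero as $c\to0$, uniformly over $1/T\le\Gamma\le cT$. In particular, $1/\tau$, $\tau/T$ and $\tau r$ are $o(1)$, so we may assume $m\ge T/(3\tau)$. Then $m\bar y^2\ge a^4\Lambda^9\Gamma/12$. We choose $\Lambda$ so that

$$\sqrt{m\Gamma}\le m\bar y/K. \tag{16}$$

**Step 1: The objective.** Take $\mathcal H,B,b_j,e_j$ from Lemma 5. For $s\in\mathbb R$ and $X,Y_1,\dots,Y_m\in\mathcal H$, define

$$f=-\gamma^2T\,\varphi\Big(\frac s{\gamma T}\Big)+\frac12\langle X,BX\rangle-ar^3\sum_{j=1}^mw_j(s)\,\Phi_j\Big(\frac Xr,\frac{Y_j}r\Big),$$

where

$$w_j(s)=w(s/r-j+1),\qquad \Phi_j(X,Y)=\chi(\|X\|^2+\|Y\|^2)\,\langle X,b_j+Y\rangle .$$

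The supports of the $w_j$ are disjoint and lie in $(0,\gamma T/2)$. The derivatives of $\Phi_j$ through order three are bounded by universal constants. Hence

$$\|\nabla^2f\|\le\tfrac12+\frac CT+Car,\qquad \|\nabla^3f\|\le\frac C{\gamma T^2}+Ca,\qquad f(0)-\inf f\le\frac\Gamma2+Car^3.$$

We have $\gamma T^2\ge T/2$ and $r^3=o(\Gamma)$. Thus (1) holds for small $a$ and $c$. The dimension is $O(T^4)$.

Let $(s_k,X_k,Y_{1,k},\dots,Y_{m,k})$ be any process satisfying (2) and (3) with $\theta=1$. Sums over $k$ run over $0\le k<T$. Write $w_{jk}=w_j(s_k)$ and $n_j=\sum_kw_{jk}$, so that $\sum_jn_j\le T$.

**Step 2: The clock.** The drift of $s_k$ has magnitude at most $2\gamma$. It equals $\gamma(1+o(1))$ whenever $s_k\le\gamma T$, because $r^2=o(\gamma)$.

By the maximal inequality, the accumulated disturbance in $s$ stays below $\gamma T/10$ in magnitude, except with probability $O(1/T)$. On this event $s_T\ge\gamma T/2$. To see this, sum the increments since the last visit above $\gamma T$, or since the start if there was none.

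Let $\Theta_j(s)=\int_{-\infty}^sw_j$. Taylor's formula gives

$$\Theta_j(s_T)-\Theta_j(s_0)=\sum_kw_{jk}(s_{k+1}-s_k)+R_j,\qquad \sum_j|R_j|\le\frac Cr\sum_k|s_{k+1}-s_k|^2 .$$

On the event above, $\Theta_j(s_T)=r\bar w$ for all $j$, and always $0\le\Theta_j\le r$. The drift contributes $\gamma n_j(1+o(1))$. After taking absolute values, summing over $j$ and taking expectations, the other terms are bounded as follows:

- the initial terms contribute at most $\sqrt\Gamma$;
- the martingale terms contribute at most $\sqrt{m\Gamma}$;
- the remainders contribute at most $C\Gamma/r$.

Each is $o(\gamma T)$. Dividing by $\gamma$ gives

$$\mathbb E\sum_j|n_j-\tau\bar w|=o(T). \tag{17}$$

**Step 3: Comparison with an ideal response.** Using the actual clock, define $X_0^\circ=0$ and

$$X^\circ_{k+1}=(I-B)X_k^\circ+ar^2\sum_jw_{jk}b_j,\qquad Y_j^\circ=ar\sum_kw_{jk}X_k^\circ .$$

Put

$$\epsilon_k=\sum_jw_{jk}\min\Big\{1,\frac{\|X_k\|+\|Y_{j,k}\|}r\Big\}\le1.$$

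By the definition of $\Phi_j$, the coupling force on $X$ is $ar^2\sum_jw_{jk}b_j+O(ar^2\epsilon_k)$. The force on $Y_j$ is $arw_{jk}X_k$, with errors whose norms sum over $j$ to $O(ar\|X_k\|\epsilon_k)$.

Let $N_k=\sum_{i\le k}(I-B)^{k-i}\xi_i^X$ be the response to the $X$-components of the disturbance. Since $\|I-B\|\le1-1/\tau$, we have

$$\|X_k\|\le\|N_k\|+C\bar x,\qquad \mathbb E\sum_k\|N_k\|\le\sqrt{T\tau\Gamma}\le T\bar y=o(T\bar x),$$

where we used (16).

Let $Y_j^*=\max_{k\le T}\|Y_{j,k}\|$. Doob's inequality and $arT\bar x\le3m\bar y$ give

$$\mathbb E\sum_jY_j^*\le2\sqrt{m\Gamma}+Car\,\mathbb E\sum_k\|X_k\|=O(m\bar y).$$

Both $\bar x/r$ and $\bar y/r$ are $o(1)$. Together with (17), this yields

$$\mathbb E\sum_k\epsilon_k\le\mathbb E\sum_k\frac{\|X_k\|}r+\mathbb E\sum_j\Big[(n_j-\tau)_++\frac{\tau Y_j^*}r\Big]=o(T).$$

It follows that

$$\mathbb E\sum_k\|X_k-X_k^\circ\|\le\mathbb E\sum_k\|N_k\|+C\bar x\,\mathbb E\sum_k\epsilon_k=o(T\bar x),$$

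and the same bound holds for $\mathbb E\sum_k\|X_k\|\epsilon_k$. Using (16) once more,

$$\mathbb E\sum_j\|Y_{j,T}-Y_j^\circ\|\le\sqrt{m\Gamma}+ar\cdot o(T\bar x)\le\big(1/K+o(1)\big)m\bar y. \tag{18}$$

**Step 4: The ideal response is filtered.** The spectrum of $B$ gives $\|X_k^\circ\|\le\bar x$ and $\|\Pi X_k^\circ\|\le\bar x/K$. Therefore

$$\|Y_j^\circ\|\le\frac{n_j}\tau\,\bar y,\qquad \sum_j\|\Pi Y_j^\circ\|\le\frac{3m\bar y}K. \tag{19}$$

Let $\mathbf w_k=(w_{jk})_j\in\mathbb R^m$. Direct substitution gives

$$\sum_j\langle Y_j^\circ,e_j\rangle=\frac{\bar y}{\sqrt2\,\tau^2}\sum_{l\ge1}\Big(1-\frac1\tau\Big)^{l-1}\sum_{l\le k<T}\langle\mathbf w_k,\mathbf w_{k-l}\rangle .$$

Every term is nonnegative. Keep only the lags $l\le\beta\tau$, where $\beta\le1/2$ is a small constant. Their weights are at least $1/2$. Also,

$$\langle\mathbf w_k,\mathbf w_{k-l}\rangle\ge\|\mathbf w_k\|^2-\frac Cr|s_k-s_{k-l}|.$$

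By Cauchy–Schwarz and (17), with probability $1-o(1)$,

$$\sum_k\|\mathbf w_k\|^2\ge\frac1T\Big(\sum_jn_j\Big)^2\ge\frac{\bar w^2T}5.$$

Omitting the terms with $k<l$ loses at most $\tau=o(T)$. In $\sum_{k\ge l}|s_k-s_{k-l}|$, the drift contributes at most $2\beta rT$. The disturbance contributes at most $\sqrt{T\tau\Gamma}=o(rT)$ in expectation, uniformly in $l$.

Choose $\beta$ small in terms of $w$, sum over the lags, and apply Markov's inequality to the summed disturbance. This gives a constant $c_1\in(0,1]$, depending only on $w$, such that with probability $1-o(1)$,

$$\sum_j\langle Y_j^\circ,e_j\rangle\ge2c_1m\bar y. \tag{20}$$

**Step 5: Reduction to Lemma 5.** Put $q_j'=Y_{j,T}/\bar y$ and $q_j=q_j'/\max\{1,\|q_j'\|\}$. By (17)–(20) and Markov's inequality, with probability at least $0.8$ we have (20) together with

$$\sum_j\|q_j'-Y_j^\circ/\bar y\|\le\frac{11m}K,\qquad \sum_j\|q_j-q_j'\|=\sum_j(\|q_j'\|-1)_+\le\frac{12m}K .$$

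On this event,

$$\sum_j\langle q_j,e_j\rangle\ge\Big(2c_1-\frac{23}K\Big)m,\qquad \sum_j\|\Pi q_j\|^2\le\sum_j\|\Pi q_j'\|\le\frac{14m}K .$$

For a sufficiently large constant $K$, this is (8).

Now let $f_U(s,X,Y_1,\dots,Y_m)=f(s,UX,UY_1,\dots,UY_m)$. Each $f_U$ satisfies (1). Given the vectors $U^\top b_j$, a call to $f_U$ can be answered with one product with $U^\top BU$. A faithful simulation for $f_U$ therefore produces the vectors required in Lemma 5 with probability at least $0.8$.

Suppose the algorithm makes at most $N_0$ expected calls for every $U$. Stopping it after $\lfloor10N_0\rfloor$ calls leaves success probability at least $0.7$. By Lemma 5, either $10N_0>T$, or

$$10N_0\ge\frac{c_1^2}{128\sqrt K}\,m\sqrt\tau .$$

Since $m\sqrt\tau$ has order $T/\sqrt\tau$, and hence order $\Gamma^{1/9}T^{8/9}$, both cases give the theorem. ∎
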